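\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Contraction Rates of Tree-Embedded Infinite Factor Models for Spatially Indexed Categorical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor models for many categorical distributions are meant to share information among observational units, and it is natural to ask how much they gain by doing so.
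Awaya, Sasaki, Sugasawa and Kobayashi (2026) introduced a tree-embedded infinite factor model with simultaneous autoregressive (SAR) loadings, and proved posterior consistency for fixed numbers $M$ of locations and $N+1$ of categories.
We strengthen this result to a finite-sample oracle inequality for the ordinary posterior.
It allows growing dimensions, unequal counts, cells of probability zero and a data-dependent baseline.
One consequence is that, on a growing lattice with smoothly varying distributions, the posterior is consistent with only two observations per location.
Another is that setting the three shape hyperparameters equal to $M+N+1$ gives the minimax rate, up to a logarithm, at every unknown rank.
We also show that fixed hyperparameters do not achieve this: with independent loadings, bounded rank and many locations, their worst-case squared Hellinger error exceeds the minimax error by a factor $\sqrt N$, up to logarithms.
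\end{abstract}

\section{Introduction}
In demographic and survey data, one often records a table of counts at each of many locations.
A single table may be too small to determine its distribution, but the tables tend to differ in only a few directions, and neighboring tables tend to be alike.
\citet{awaya} use both features.
They map each distribution to the logits of its branching probabilities on a binary tree, place the infinite factor prior of \citet{bd} on the resulting matrix, and correlate the loadings through a SAR model.

Their main theorem (Theorem 3.1 in that paper) states that every array of categorical distributions, including those with zero cells, lies in the Kullback--Leibler (KL) support of this prior.
Weak consistency follows when the numbers of locations and categories are fixed and a common count $n$ diverges.
In that regime, separate empirical proportions are consistent as well, so the theorem does not measure what the factors or the spatial prior contribute.

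We bound the posterior risk in finite samples under the same untruncated prior.
The bound is expressed through a quantity $\cR$ that balances approximation error against rank and spatial roughness.
For any fixed hyperparameters, the total squared Hellinger error of the ordinary posterior is at most of order $\cR+\sqrt{MN\cR}$.
The second term cannot be discarded.
We exhibit truths of rank at most three for which it gives the actual error up to logarithms, and for which the posterior can be inconsistent although $n\to\infty$.
The term disappears when the shape hyperparameters are set to $M+N+1$, a choice that stays within the conditions of \citet{awaya} and preserves the form of every full conditional distribution.

Rates are known for several related models.
\citet{pati} treat sparse Gaussian factor models under other priors.
For binary data, \citet{mauri} analyze an approximate posterior with a fixed number of factors and bounded loadings.
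\citet{huang} use a multiplicative gamma process truncated at a fixed rank; their rate involves the truncation level, and the sieve condition is taken as an assumption.
The closest rank-adaptive results that we know are those of \citet{alquier} and \citet{mai} on matrix completion.
They concern fractional posteriors, for which a prior mass bound suffices \citep{bpy}, and they have no spatial component.
We record a fractional counterpart of our bound, but our main subject is the ordinary posterior, which behaves differently in this model.

Several earlier ideas enter the proofs.
Our bound on the marginal likelihood adapts the log-determinant argument of \citet{kakade} to Student-$t$ SAR loadings with unknown factors.
The square-root bound uses a split likelihood ratio \citep{wasserman}, with the fitted alternative shrunk toward the truth.
For the scaled hyperparameters we sum powers of prior masses, following \citet{walker} and \citet{zhang}, and count low-rank matrices by sign patterns, following \citet{srebro}.
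The negative result combines the small prior mass argument \citep[see][]{castillo} with the scarcity of coincidences among $\sqrt N$ draws, familiar from uniformity testing \citep{paninski}.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits.
All proofs are in Appendix~\ref{app}.

\section{The Tree-Embedded Factor Model}
\label{sec:model}
This section fixes the notation for the likelihood and the prior of \citet{awaya}.
We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, $\iota$ for the $M$-vector of ones, and $\expit$ for the inverse of the logit function.

\subsection{Logistic-tree likelihood}
Let $T$ be a fixed binary tree whose leaves are the $N+1$ categories in $\Omega$.
Each of its $N$ internal nodes $A$ has children $A_l$ and $A_r$, and its depth is $d_T\le N$.
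An $M\times N$ matrix $\Psi=(\psi_i(A))$, with rows $\psi_i$ and columns $\psi(A)$, determines distributions $P_1,\dots,P_M$ through $P_i(A_l\mid A)=\expit\psi_i(A)$.
The data $X$ consist of $n_i$ draws at location $i$, of which $n_i(A)$ fall in $A$.
The likelihood is
\begin{equation}\label{eq:lik}
p_\Psi(X)=\prod_{i,A}\frac{\exp\{n_i(A_l)\psi_i(A)\}}{\{1+\exp\psi_i(A)\}^{n_i(A)}}.
\end{equation}
We put $n_+=\sum_in_i$ and $\bar n=\max_in_i$.

\subsection{Infinite factor prior with spatial correlation}
Let $W$ be a nonnegative $M\times M$ matrix with row sums at most one, and let $G_\rho=(I-\rho W)^{-1}$.
This covers row-normalized adjacency matrices, and $W=0$ gives independent loadings.
For a baseline $\mu\in\mathbb R^N$, the prior $\Pi_\mu$ is the law of
\[
\Psi=\iota\mu^\top+\sum_{k=1}^\infty\Lambda_k\eta_k^\top,\qquad
\Lambda_k=\tau_k^{-1/2}G_{\rho_k}t_k,\qquad \tau_k=\delta_1\cdots\delta_k .
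\]
Here $t_k\mid\Phi_k\sim N(0,\Phi_k^{-1})$, where $\Phi_k$ is diagonal with independent $\mathrm{Gamma}(\nu/2,\nu/2)$ entries.
Thus $t_k$ has independent Student-$t_\nu$ entries.
The pairs $(\Phi_k,t_k)$ and the following variables are all independent:
\[
\eta_k\sim N(0,I_N),\quad \delta_1\sim\mathrm{Gamma}(a_1,1),\quad \delta_k\sim\mathrm{Gamma}(a_2,1)\ (k\ge2),\quad
\rho_k\sim\mathrm{TN}_{(-1+c,1-c)}(m_\rho,s_\rho^2).
\]
We allow $0\le c\le1/2$; \citet{awaya} use a small positive $c$ in computation and $c=0$ in their proofs.

For $0<\alpha\le1$, let $\Pi^{(\alpha)}(d\Psi\mid X)\propto p_\Psi(X)^\alpha\,\Pi_\mu(d\Psi)$.
The ordinary posterior is the case $\alpha=1$, written $\Pi(\cdot\mid X)$.

\section{Finite-sample properties of the posterior}
\label{sec:theory}
We first bound the marginal likelihood from below, and then state the oracle inequality.
Two corollaries specialize it to low-rank and to spatially smooth truths.
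The section ends with lower bounds.

\subsection{Assumptions on the data and the hyperparameters}
\begin{assumption}\label{ass}
We have $M\ge2$ and $n_i\ge2$ for all $i$.
The draws are independent, and those at location $i$ follow an arbitrary distribution $P_i^{(0)}$ on $\Omega$.
The baseline $\mu$ may depend on $X$, and satisfies $\|\mu\|_\infty\le B$ for a nonrandom $B\ge1$.
The hyperparameters follow one of two specifications:
\begin{enumerate}
\item[(F)] $a_1>0$, $a_2>2$ and $\nu>2$ are fixed. In this case put $a=N+1$.
\item[(S)] $a_1=a_2=\nu=M+N+1$. In this case put $a=M+N+1$.
\end{enumerate}
\end{assumption}
Specification (F) is that of \citet{awaya}, and (S) is its scaled version.
The baseline they use in practice, an average of empirical logits, is covered once those logits are clipped to $[-B,B]$.
The prior $\Pi_\mu$ itself does not involve $B$.
We write
\[
D=M+N+1,\qquad L=\log(BNn_+),\qquad \ell=L/\log D\ge1 .
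\]
Unless stated otherwise, $C$ denotes a positive constant that depends only on $(m_\rho,s_\rho)$ and, under (F), on $(a_1,a_2,\nu)$.
Its value may change from line to line.

Let $p_0$ and $E_0$ denote the true probability function of $X$ and the corresponding expectation.
Our loss is
\[
H^2(\Psi)=\sum_{i=1}^Mn_i\,h^2(P_i^{(0)},P_i),\qquad h^2(P,Q)=\sum_{z\in\Omega}\bigl\{\sqrt{P(z)}-\sqrt{Q(z)}\bigr\}^2 ,
\]
and $\bar h^2=H^2/n_+$ is the weighted average error over locations.

\subsection{Marginal likelihood and posterior contraction}
Consider a candidate matrix $\Psi^*$ with $\|\Psi^*\|_\infty\le B$, and let $r=1+\rank\Psi^*$.
Its roughness and its complexity are
\begin{align}
\omega_\rho&=\max_A\|(I-\rho W)\psi^*(A)\|_2+B\|(I-\rho W)\iota\|_2,\notag\\
\cC(\Psi^*)&=r\inf_{\rho,s}\Bigl\{\log\det(I+s^2G_\rho G_\rho^\top)+\frac{r\,d_T\,\bar n\,\omega_\rho^2}{s^2}\Bigr\}+\Bigl(r+\frac{L}{\log a}\Bigr)aL ,\label{eq:C}
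\end{align}
where the infimum runs over $s>0$ and $0\le\rho\le1-\max(c,M^{-2})$.
The infimum acts as the effective number of parameters in one loading vector, and it can be much smaller than $M$ when the columns of $\Psi^*$ are smooth on the graph.
Without any smoothness, the choice $\rho=0$, $s^2=rd_T\bar n\omega_0^2$ gives
\begin{equation}\label{eq:crude}
\cC(\Psi^*)\le C(r+\ell)DL .
\end{equation}
The next result takes the place of the KL support condition.

\begin{prop}\label{prop:evidence}
Under (F) or (S), let $\|\mu\|_\infty\le B$, $\|\Psi^*\|_\infty\le B$ and $0<\alpha\le1$.
For every data set $x$,
\[
\int p_\Psi(x)^\alpha\,\Pi_\mu(d\Psi)\ge e^{-C\,\cC(\Psi^*)}\,p_{\Psi^*}(x)^\alpha .
\]
\end{prop}

With $P_i^*$ the distributions determined by $\Psi^*$, define
\[
\cR=\inf_{\|\Psi^*\|_\infty\le B}\Bigl\{\sum_{i=1}^Mn_i\,\KL(P_i^{(0)}\|P_i^*)+\cC(\Psi^*)\Bigr\}.
\]

\begin{thm}\label{thm:main}
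Under Assumption~\ref{ass}, the following hold for every $T$, $W$ and $P^{(0)}$.
\begin{enumerate}
\item[(i)] Under (F) or (S), $\displaystyle E_0\int H^2\,d\Pi(\cdot\mid X)\le C\bigl(\cR+\sqrt{MN\cR}\bigr)$.
\item[(ii)] Under (S) with $c>0$, $\displaystyle E_0\int H^2\,d\Pi(\cdot\mid X)\le C\ell\,\cR$, where $C$ also depends on $c$.
\item[(iii)] Under (F) or (S), for $1/2\le\alpha<1$, $\displaystyle E_0\int H^2\,d\Pi^{(\alpha)}(\cdot\mid X)\le C\cR/(1-\alpha)$.
\end{enumerate}
\end{thm}
Contraction rates follow by Markov's inequality.
By convexity of $h^2$, the same bounds hold for the posterior means of the $P_i$.

\subsection{Rates under low rank and under spatial smoothness}
Let $\mathcal F_r$ be the set of truths for which some $\Psi^*$ satisfies
\[
\rank\Psi^*\le r,\qquad\|\Psi^*\|_\infty\le B,\qquad\sum_in_i\,\KL(P_i^{(0)}\|P_i^*)\le1 .
\]
This class reaches the boundary of the simplex once $B\ge\log(2Nn_+)$.
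Indeed, clip the true branching probabilities to $[\epsilon,1-\epsilon]$ with $\epsilon=1/(2Nn_+)$, using $1/2$ at nodes of probability zero.
The total KL divergence incurred is at most $-n_+N\log(1-\epsilon)\le1$.
So $\mathcal F_r$ contains every truth with at most $r$ distinct distributions, whatever their zero cells, and $\mathcal F_{\min(M,N)}$ contains every truth.
In the setting of \citet{awaya}, where $M$, $N$ and $\mu$ are fixed and $n_i=n$, part (i) and \eqref{eq:crude} therefore give
\[
E_0\int\bar h^2\,d\Pi(\cdot\mid X)=O\bigl(n^{-1}\log^2n\bigr)\quad\text{uniformly over all }P^{(0)}.
\]
For growing dimensions, Theorem~\ref{thm:main} and \eqref{eq:crude} immediately give the following.

\begin{cor}\label{cor:rank}
Suppose $n_i=n$ and $\max(n,B)\le D^\kappa$ for a fixed $\kappa$.
For every $r\ge1$, with $C$ also depending on $\kappa$,
\[
\sup_{P^{(0)}\in\mathcal F_r}E_0\int\bar h^2\,d\Pi(\cdot\mid X)\le\frac{C}{nM}\times
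\begin{cases}
rD\log D+\sqrt{MN\,rD\log D}&\text{under (F)},\\
rD\log D&\text{under (S) with fixed }c>0.
\end{cases}
\]
\end{cor}

These bounds are informative only when $n$ grows.
The spatial prior removes that requirement.

\begin{cor}\label{cor:spatial}
Let the $M=m^2\ge9$ locations be the points $x_i$ of the regular grid on the torus $\mathbb R^2/\mathbb Z^2$, and let $W$ average over the four neighbors.
Assume (F), $c\le1/M$ and $n_i=n$.
Suppose the true logits are $f_A(x_i)$, where the continuous functions $f_A$ span a space of dimension less than $r$ and satisfy
\[
|f_A(x)|\le B,\qquad|f_A(x+y)+f_A(x-y)-2f_A(x)|\le B\|y\|_2^\beta
\]
for some $0<\beta\le2$.
Then, with $C$ also depending on $B$,
\[
\cR\le Cr\,(rd_TnM)^{1/(1+\beta)}+C(r+L)NL .
\]
In particular, if $N$, $B$, $\beta$ and $n\ge2$ are fixed and $M\to\infty$, then for fixed $\alpha\in[1/2,1)$,
\[
E_0\int\bar h^2\,d\Pi(\cdot\mid X)=O\bigl(M^{-\beta/(2+2\beta)}\bigr),\qquad
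E_0\int\bar h^2\,d\Pi^{(\alpha)}(\cdot\mid X)=O\bigl(M^{-\beta/(1+\beta)}\bigr).
\]
\end{cor}
Thus two observations per location suffice for consistency of the ordinary posterior.
The second rate is the usual one for nonparametric regression in the plane.
Neither $r$ nor $\beta$ enters the prior.

\subsection{Lower bounds}
We now take $n_i=n$ and let $T$ be balanced, so that $N+1\ge4$ is a power of two.
The first statement uses a standard block construction, similar to that of \citet{klopp}.
It shows that the rate under (S) in Corollary~\ref{cor:rank} is minimax up to the factor $\log D$.

\begin{prop}\label{prop:minimax}
For $1\le r\le\min(M,N)$, every estimator of $(P_1^{(0)},\dots,P_M^{(0)})$ satisfies
$\sup_{\mathcal F_r}E_0\bar h^2\ge C^{-1}\min\{1,rD/(nM)\}$.
\end{prop}

The second statement shows that the square-root term under (F) reflects the actual behavior of the posterior.

\begin{thm}\label{thm:lower}
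Assume (F), $W=0$ and $M\ge N^2\log^2(nM)$.
There are a nonrandom baseline $\mu$ and a true logit matrix of rank at most three, both with entries bounded by $C+\log n$, such that
\[
E_0\,\Pi\Bigl(\bar h^2\le C^{-1}\min\bigl\{1,\sqrt N/n\bigr\}\Bigm|X\Bigr)\le\frac CM .
\]
If $n\le2\sqrt N$, one can take $\mu=0$ and true logits of rank at most two that are bounded by $C$.
\end{thm}

In this regime, with $\sqrt N\le n\le M^\kappa$, Corollary~\ref{cor:rank} gives the upper bound $C(\log M+\sqrt{N\log M})/n$.
Up to logarithms, the worst-case error on $\mathcal F_3$ is therefore $\sqrt N/n$ under (F) and $1/n$ under (S).
For example, let $N\to\infty$ with $M=N^3$, $n=\lceil\sqrt N\rceil$ and $\mu=0$.
Along the truths of Theorem~\ref{thm:lower}, the posterior is inconsistent under (F), whereas its error is $O(N^{-1/2}\log N)$ under (S).

\section{Discussion}
\label{sec:discussion}
We have replaced fixed-dimensional consistency of the tree-embedded factor model by risk bounds that quantify the benefit of both the factors and the SAR prior.
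The bounds also show that the shape hyperparameters matter.
When they are fixed, an extra factor costs little prior mass, and many such factors can imitate independent noise at nodes that rarely receive two observations from one location.
Scaling the hyperparameters makes the cost of a factor comparable to its number of parameters.

Several questions are left open.
The upper and lower bounds differ by logarithms, and Theorem~\ref{thm:lower} covers only bounded rank, independent loadings and large $M$.
We do not know whether the ordinary-posterior rate in Corollary~\ref{cor:spatial} is sharp.
Under (S), the last term of \eqref{eq:C} exceeds $M$, so our bound shows no spatial gain for that specification.
Finally, we have treated the untruncated prior and a tree chosen independently of the data.

\appendix
\section{Proofs}
\label{app}
Each of $M,N,B,n_+,D$ is at most $e^L$.
The Neumann series gives $\|G_\rho t\|_\infty\le\|t\|_\infty/(1-|\rho|)$.
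Since $\log\expit$ is 1-Lipschitz, the logarithm of a cell probability changes by at most $N\|\Psi-\Psi'\|_\infty$ when $\Psi$ is replaced by $\Psi'$.
Together with $h^2\le\KL$, this gives
\begin{equation}\label{eq:lip}
\max\Bigl\{|\log p_\Psi(x)-\log p_{\Psi'}(x)|,\ \sum_in_ih^2(P_i,P_i')\Bigr\}\le n_+N\|\Psi-\Psi'\|_\infty .
\end{equation}
We write $\Pi$ and $E$ for prior probability and expectation over the latent variables.

\subsection{Lower bound on the marginal likelihood}
We first reduce the infinite series to finitely many prescribed factors, leaving their innovations $t_k$ free.

\begin{lem}\label{lem:event}
Fix $\kappa\ge1$.
Let $1\le r\le N+1$, $v_1,\dots,v_r\in[-1,1]^N$, $0\le\rho\le1-\max(c,M^{-2})$, $\sigma\in[e^{-\kappa L},e^{\kappa L}]$ and $\epsilon\in[e^{-\kappa L},1]$.
There is an event $\cU$, independent of $(\Phi_k,t_k)_{k\le r}$, on which
\[
\Bigl\|\sum_{k=1}^\infty\Lambda_k\eta_k^\top-\sigma\sum_{k=1}^rG_\rho t_kv_k^\top\Bigr\|_\infty\le\epsilon\bigl(1+\max_{k\le r}\|t_k\|_\infty\bigr),
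\]
and $-\log\Pi(\cU)\le C(r+L/\log a)aL$, where $C$ also depends on $\kappa$.
\end{lem}

\begin{proof}
Let $j=\lceil C_1L/\log a\rceil$ and $\epsilon'=e^{-C_2L}$, with $C_1$ and $C_2$ chosen below.
Define
\[
Y=\sum_{k>r+j}(\delta_{r+j+1}\cdots\delta_k)^{-1/2}\frac{\|t_k\|_\infty\|\eta_k\|_\infty}{1-|\rho_k|}.
\]
Since $a_2>2$, we have $E\delta_2^{-1/4}\le\Gamma(7/4)<1$.
The density of $\rho_k$ lies between $1/C$ and $C$ on its support, so $E(1-|\rho_k|)^{-1/2}\le C$.
Also $E\|t_k\|_\infty\le CM$ and $E\|\eta_k\|_\infty\le N$.
Subadditivity of the square root gives $E\sqrt Y\le C\sqrt{MN}$.

Let $\cU$ be the event that all of the following hold:
\begin{enumerate}
\item[(a)] $e^{2\kappa L}\delta_1\in[1/2,1]$, $\delta_k\in[1-1/(2r),1]$ for $2\le k\le r$, and $\delta_k\in[a,a+1]$ for $r<k\le r+j$;
\item[(b)] $\rho_k\in[\rho-\epsilon',\rho]$ and $\|\eta_k-\tau_k^{1/2}\sigma v_k\|_\infty\le\epsilon'$ for $k\le r$;
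\item[(c)] $|\rho_k|\le1/2$, $\|t_k\|_\infty\le CM$ and $\|\eta_k\|_\infty\le\epsilon'$ for $r<k\le r+j$;
\item[(d)] $Y\le CMN$.
\end{enumerate}
The constants in (c) and (d) are such that each bound on $t_k$ or $Y$ has probability at least $1/2$.

Under (a), $e^{2\kappa L}\tau_k\in[1/4,1]$ for $k\le r$.
Using $G_{\rho_k}-G_\rho=(\rho_k-\rho)G_{\rho_k}WG_\rho$, the first $r$ terms differ from their targets by at most $e^{CL}\epsilon'\max_{k\le r}\|t_k\|_\infty$ in total.
The next $j$ terms contribute at most $je^{CL}\epsilon'$.
The rest contribute at most $\tau_{r+j}^{-1/2}Y\le e^{CL}a^{-j/2}$.
These constants $C$ do not involve $C_1$ or $C_2$, so choosing $C_1$ and then $C_2$ large gives the approximation.

Since $1/C\le a_1,a_2\le Ca$ and $\log a\le L$, the formula for the gamma density shows that each requirement in (a) has probability at least $e^{-CaL}$.
Given the $\delta_k$, the centers in (b) lie in $[-1,1]^N$.
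Hence each index $k$ in (b) or (c) contributes a conditional probability of at least $e^{-CNL}$.
Multiplying, $\Pi(\cU)\ge e^{-C(r+j)aL}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:evidence}]
Fix $\rho$ and $s$ as in \eqref{eq:C}, and write $G=G_\rho$ and $\gamma=rd_T\bar n$.
We have $\tr(GG^\top)\le M^5$ and $\omega_\rho\le4B\sqrt M$.
So moving $s$ to the nearest point of $[M^{-3},4B\sqrt{\gamma M}]$ increases the expression in braces in \eqref{eq:C} by at most one.
We may therefore assume that $\sigma=s/\sqrt\gamma$ lies in $[e^{-CL},e^{CL}]$.

The matrix $U=\Psi^*-\iota\mu^\top$ has rank at most $r$.
Among its columns, choose a basis of the column space with maximal volume.
By Cramer's rule, $U=\sum_{k\le r}u_kv_k^\top$, where each $u_k$ is a column of $U$ or zero and $\|v_k\|_\infty\le1$.
In particular $\|G^{-1}u_k\|_2\le\omega_\rho$.

Take $\cU$ from Lemma~\ref{lem:event}.
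Let $Q$ be obtained from the prior by conditioning on $\cU$ and, for $k\le r$, replacing the conditional law of $t_k$ given $\Phi_k$ by
\[
N(\sigma^{-1}G^{-1}u_k,\ S_k),\qquad S_k=(\Phi_k+s^2G^\top G)^{-1}.
\]
Then $\KL(Q\|\Pi)=-\log\Pi(\cU)+\sum_{k\le r}\KL_k$, where $\KL_k$ is the expected divergence between the two Gaussian laws of $t_k$.
Under $Q$, the vector $\xi_k=\sigma Gt_k-u_k$ is centered, and $\gamma E_Q\|\xi_k\|_2^2=M-E\tr(\Phi_kS_k)$.
The Gaussian KL formula and $E\Phi_k=I$ yield
\begin{align}
2\KL_k+\gamma E_Q\|\xi_k\|_2^2&=E\log\det(I+s^2G\Phi_k^{-1}G^\top)+\gamma\|G^{-1}u_k\|_2^2/s^2\notag\\
&\le\frac{\nu}{\nu-2}\log\det(I+s^2GG^\top)+\gamma\omega_\rho^2/s^2 .\label{eq:gauss}
\end{align}
The inequality uses concavity of $\log\det$, the identity $E\Phi_k^{-1}=\frac\nu{\nu-2}I$, and $\log(1+bx)\le b\log(1+x)$ for $b\ge1$.
Note that $\nu/(\nu-2)\le2$ under (S).

Put $\tilde\Psi=\Psi^*+\sum_{k\le r}\xi_kv_k^\top=\iota\mu^\top+\sigma\sum_{k\le r}Gt_kv_k^\top$.
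Since $S_k\preceq\Phi_k^{-1}$, we have $E_Q\max_{k\le r}\|t_k\|_\infty\le e^{CL}$, regardless of $\epsilon$.
By \eqref{eq:lip}, a choice $\epsilon=e^{-CL}$ in Lemma~\ref{lem:event} ensures that $E_Q|\log p_\Psi(x)-\log p_{\tilde\Psi}(x)|\le1$.

The Hessian of the logarithm of \eqref{eq:lik} is diagonal, with entries at least $-n_i(A)/4$.
In the Taylor expansion at $\Psi^*$, the linear term has mean zero under $Q$.
As $\sum_An_i(A)\le d_T\bar n$,
\[
E_Q\log\frac{p_{\tilde\Psi}(x)}{p_{\Psi^*}(x)}\ge-\frac18\sum_{i,A}n_i(A)\,E_Q\Bigl\{\sum_{k\le r}\xi_{ik}v_k(A)\Bigr\}^2\ge-\frac\gamma8\sum_{k\le r}E_Q\|\xi_k\|_2^2 .
\]
Jensen's inequality gives $\log\int p_\Psi^\alpha\,d\Pi_\mu\ge\alpha E_Q\log p_\Psi-\KL(Q\|\Pi)$.
Combining this with \eqref{eq:gauss} and the bound on $\Pi(\cU)$ completes the proof.
\end{proof}

\subsection{A split likelihood ratio for multinomial data}
The point of the next lemma is that the signal is of order $\lambda$, while the price of the dimension is of order $\lambda^2$.

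\begin{lem}\label{lem:split}
Let $P^{(0)}$ and $P$ be distributions on $\Omega$, and let $0<\lambda\le\lambda_0=1/864$.
Given independent draws $Z_1,\dots,Z_{2k}$, let $\hat P$ be the empirical distribution of the first $k$, and put
\[
V=\prod_{j=k+1}^{2k}\frac{P^{(0)}(Z_j)}{(1-\lambda)P^{(0)}(Z_j)+\lambda\hat P(Z_j)},
\]
with $0/0=0$. Then, for an absolute constant $C$,
\[
E_{P^{(0)}}\log V\ge0,\qquad E_PV\le\exp\bigl\{-\tfrac12\lambda k\,h^2(P^{(0)},P)+C\lambda^2N\bigr\}.
\]
\end{lem}

\begin{proof}
Under $P^{(0)}$, the conditional mean of $\log V$ given $\hat P$ is $k$ times a KL divergence, which proves the first claim.

For the second, all sums below run over cells $z$, whose index we suppress.
Let $m=kP^{(0)}(z)$, $u=kP(z)$ and $Y=k\hat P(z)-u$, and discard cells with $m=u=0$.
Define
\[
m'=\max(m,u/3),\qquad b=\frac{u-m'}{m'}\in[-1,2],\qquad\Delta=m'b^2,\qquad y=b+\frac Y{m'}\ge-1 .
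\]
If $m'>m$, then $\Delta=4u/3$.
Checking this case and the case $m'=m$ gives
\[
\Delta\ge(\sqrt u-\sqrt m)^2,\qquad m'-m\le\Delta/4,\qquad ub^2\le3\Delta .
\]
The ratio in $V$ at a cell is at most $1/(1+\lambda y)$, because $m\le m'$.
Also $\sum m'y=-\sum(m'-m)$ and $(u-m')y=\Delta+bY$.
Hence, by $\log x\le x-1$,
\[
\log E_P(V\mid\hat P)\le\sum u\Bigl(\frac1{1+\lambda y}-1\Bigr)=\sum\Bigl\{-\lambda\Delta+\lambda(m'-m)-\lambda bY+\frac{u\lambda^2y^2}{1+\lambda y}\Bigr\}.
\]
Let $\vartheta(x)=\min(x^2,|x|)$.
Then $\lambda^2y^2/(1+\lambda y)\le2\vartheta(\lambda y)$, $\vartheta(x+x')\le4\vartheta(x)+4\vartheta(x')$ and $\vartheta(3x)\le9\vartheta(x)$.
So the last term in braces is at most $24\lambda^2\Delta+72F$, where $F=\min(\lambda^2Y^2/u,\lambda|Y|)$, with $F=0$ if $u=0$.
Writing $F^\pm=F\,1\{\pm Y>0\}$, H\"older's inequality gives
\[
E_PV\le e^{(-3\lambda/4+24\lambda^2)\sum\Delta}\Bigl(E_Pe^{-3\lambda\sum bY}\cdot E_Pe^{216\sum F^+}\cdot E_Pe^{216\sum F^-}\Bigr)^{1/3}.
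\]
By the multinomial moment generating function, the first expectation is at most
\[
\exp\Bigl\{\sum u(e^{-3\lambda b}-1+3\lambda b)\Bigr\}\le\exp\Bigl(27\lambda^2\sum\Delta\Bigr).
\]

Multinomial counts are negatively associated \citep{joag}.
Thus, for nonnegative functions of the individual counts that are all nondecreasing or all nonincreasing, the mean of the product is at most the product of the means.
Each of the other two expectations is therefore at most $\prod E_Pe^{216F}$.
With $F_1=\min(Y^2/u,|Y|)$ we have $F\le\lambda F_1$, so
\[
E_Pe^{216F}\le1+216\lambda^2\,E_P\bigl\{(Y^2/u)e^{F_1/4}\bigr\}.
\]
The last mean is bounded by an absolute constant.
For $u\ge1$, this follows from $Y^2/u\le F_1+F_1^2$ and Bernstein's inequality, which gives $\Pr(F_1\ge t)\le2e^{-3t/8}$.
For $0<u<1$, the count equals $j$ with probability at most $u^j/j!$, so
\[
E_P(Y^2e^{|Y|})\le eu^2+\sum_{j\ge1}j^2e^ju^j/j!\le Cu .
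\]
Altogether, $\log E_PV\le(-3\lambda/4+33\lambda^2)\sum\Delta+C\lambda^2N$, and $\sum\Delta\ge k\,h^2(P^{(0)},P)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\Psi^*$ attaining the infimum in $\cR$ within a factor of two, and write $p_*=p_{\Psi^*}$.
Then $0\le E_0\log(p_0/p_*)\le2\cR$.

\paragraph{Removing the dependence of the baseline on the data.}
Take a $1/(n_+N)$-net of $[-B,B]^N$ with at most $e^{CNL}\le e^{C\cR}$ points, and let $\bar\Pi$ be the average of $\Pi_{\mu'}$ over the net.
Given $X$, let $\mu'$ be a net point nearest to $\mu$.
Let $\hat\Pi$ be the law of $\Psi+\iota(\mu'-\mu)^\top$ when $\Psi\sim\Pi^{(\alpha)}(\cdot\mid X)$.
Proposition~\ref{prop:evidence} holds for all pairs $(\mu,x)$, so together with \eqref{eq:lip} it gives
\begin{equation}\label{eq:dom}
\hat\Pi(d\Psi)\le e^{C\cR}\,\{p_\Psi(X)/p_*(X)\}^\alpha\,\bar\Pi(d\Psi).
\end{equation}
The measure $\bar\Pi$ is nonrandom.
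By \eqref{eq:lip} and the triangle inequality, $\int H^2\,d\Pi^{(\alpha)}(\cdot\mid X)\le2\int H^2\,d\hat\Pi+2$.
Since $\cR\ge1$, it suffices to bound $E_0\int H^2\,d\hat\Pi$.

\paragraph{Part (i).}
Here $\alpha=1$.
Let $V$ be the product over locations of the statistics in Lemma~\ref{lem:split}, with $k=\lfloor n_i/2\rfloor\ge n_i/3$ at location $i$.
By \eqref{eq:dom},
\[
\int e^{\lambda H^2/6}\,d\hat\Pi\le e^{C\cR}\,\frac{p_0}{p_*}\,\frac ZV,\qquad\text{where}\quad Z=\int e^{\lambda H^2/6}\,V\,\frac{p_\Psi}{p_0}\,d\bar\Pi .
\]
The lemma gives $E_0\log V\ge0$ and $E_0Z\le e^{C\lambda^2MN}$.
Take logarithms and expectations, and apply Jensen's inequality on both sides, to get
\[
\frac\lambda6E_0\int H^2\,d\hat\Pi\le C\cR+C\lambda^2MN .
\]
The choice $\lambda=\min\{\lambda_0,\sqrt{\cR/(MN)}\}$ proves (i).

\paragraph{Part (iii).}
For $0<\lambda\le1/2$, the weighted arithmetic--geometric mean inequality gives $x^\lambda y^{1-\lambda}\le2\lambda\sqrt{xy}+(1-2\lambda)y$.
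Hence
\begin{equation}\label{eq:aff}
\sum_zP^{(0)}_i(z)^\lambda P_i(z)^{1-\lambda}\le1-\lambda h^2(P_i^{(0)},P_i).
\end{equation}
With $\lambda=1-\alpha$, this implies $E_0\int e^{\lambda H^2}(p_\Psi/p_0)^\alpha\,d\bar\Pi\le1$.
Using \eqref{eq:dom} and Jensen's inequality as before, we obtain $\lambda E_0\int H^2\,d\hat\Pi\le C\cR$.

\paragraph{Part (ii).}
Again $\alpha=1$.
For $D<16$ the claim follows from (i), so let $D\ge16$.
Put
\[
\zeta=\{(N+1)n_+\}^{-2},\qquad\epsilon=\zeta/(4N),
\]
and let $\cA_j$ be the set of matrices within $\epsilon$, in $\|\cdot\|_\infty$, of a matrix of rank at most $j$.

\emph{Step 1: prior mass of high rank.}
We compute $L^p$ norms under the prior, with $p=D/2$.
The digamma function at $x>1$ is at least $\log(x-1)$, so $\Gamma(y-x)/\Gamma(y)\le(y-x-1)^{-x}$ whenever $x>0$ and $y-x>1$.
Consequently,
\[
\|\delta_k^{-1/2}\|_{L^p}\le(3D/4-1)^{-1/2}\le D^{-1/4}\le1/2,\qquad\|\phi^{-1/2}\|_{L^p}\le\Bigl(\frac{D/2}{D/4-1}\Bigr)^{1/2}\le2
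\]
for each diagonal entry $\phi$ of $\Phi_k$.
A standard normal variable has $L^p$ norm at most $\sqrt p$, and $D^{1/p}\le C$.
So $\|t_k\|_\infty$ and $\|\eta_k\|_\infty$ have $L^p$ norms at most $C\sqrt D$.
Using $1-|\rho_k|\ge c$, independence, and the inequalities of Minkowski and Markov,
\[
\Pi\Bigl(\Bigl\|\sum_{k>j}\Lambda_k\eta_k^\top\Bigr\|_\infty>\epsilon\Bigr)\le\bigl(CD^{1-j/4}/\epsilon\bigr)^{D/2}.
\]
The baseline adds at most one to the rank, so $\Psi\notin\cA_{j-1}$ forces the sum over $k>j-2$ to exceed $\epsilon$.
Since $\epsilon\ge e^{-CL}$, there is an integer $1\le j_0\le C\ell$ such that
\begin{equation}\label{eq:tail}
\bar\Pi(\cA_j\setminus\cA_{j-1})\le\exp(-jD\log D/32)\qquad(j>j_0).
\end{equation}

\emph{Step 2: a partition.}
We use Warren's bound \citep{warren} in the form given by \citet{goldberg}: $m$ real polynomials of degree at most $d$ in $v\le m$ variables realize at most $(8edm/v)^v$ sign patterns in $\{-,0,+\}^m$.
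By repeating polynomials, the bound $(8edm)^v$ holds for all $v$.
Apply it to
\[
\sum_{k\le j}u_{ik}v_k(A)-\logit(b\epsilon),\qquad\text{for all } i,\ A\text{ and }b=1,\dots,\epsilon^{-1}-1,
\]
which are quadratic in $j(M+N)$ variables.
There are at most $e^{C_3jDL}$ patterns, for an absolute constant $C_3\ge1$.
Two matrices with the same pattern have branching probabilities within $\epsilon$ of each other, however large their entries are.
Thus $\cA_j$ is covered by $e^{C_3jDL}$ boxes, on each of which the branching probabilities vary by at most $4\epsilon$ and the cell probabilities by at most $4N\epsilon=\zeta$.
Use these boxes to partition $\cA_{j_0}$ and each layer $\cA_j\setminus\cA_{j-1}$, $j>j_0$, into pieces $S$.
This is a finite partition of $\mathbb R^{M\times N}$.

Let $\lambda=1/(128C_3\ell)$.
H\"older's inequality within each layer and \eqref{eq:tail} give
\begin{equation}\label{eq:sum}
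\sum_S\bar\Pi(S)^{1-\lambda}\le e^{\lambda C_3j_0DL}+\sum_{j>j_0}e^{\lambda C_3jDL-jD\log D/64}\le e^{CDL}.
\end{equation}

\emph{Step 3: the risk.}
Choose $\Psi^S\in S$, with distributions $P_i^S$, and put $H_S^2=H^2(\Psi^S)$.
On $S$ we have $H^2\le H_S^2+2n_+(N+1)\sqrt\zeta=H_S^2+2$.
Also $p_\Psi\le\bar p_S$ on $S$, where $\bar p_S$ is the likelihood with each cell probability replaced by $P_i^S(z)+\zeta$.
By \eqref{eq:aff} and $(x+\zeta)^{1-\lambda}\le x^{1-\lambda}+\sqrt\zeta$,
\[
E_0(\bar p_S/p_0)^{1-\lambda}\le\exp(1-\lambda H_S^2).
\]
Since $\hat\Pi(S)\le\hat\Pi(S)^{1-\lambda}$, inequality \eqref{eq:dom} yields
\[
\int e^{\lambda H^2}\,d\hat\Pi\le e^{C\cR}\Bigl(\frac{p_0}{p_*}\Bigr)^{1-\lambda}\sum_S\bar\Pi(S)^{1-\lambda}e^{\lambda H_S^2}\Bigl(\frac{\bar p_S}{p_0}\Bigr)^{1-\lambda}.
\]
By \eqref{eq:sum}, the sum on the right has mean at most $e^{CDL}$.
Under (S) we have $DL\le\cR$.
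Jensen's inequality now gives $\lambda E_0\int H^2\,d\hat\Pi\le C\cR$, which is (ii).\qed

\subsection{Spatially smooth case}
\begin{proof}[Proof of Corollary~\ref{cor:spatial}]
Let $\gamma=rd_Tn$, $J=(\gamma M)^{1/(1+\beta)}$ and $b=J^{-1/2}\le1$.
Convolve each $f_A$ with a fixed smooth, even, compactly supported probability density, rescaled to bandwidth $b$.
Call the result $f_A^*$, and put $\psi_i^*(A)=f_A^*(x_i)$.
Then $\|\Psi^*\|_\infty\le B$ and $\rank\Psi^*<r$.

The kernel and its second derivatives are even, and the latter integrate to zero.
So the condition on second differences gives $|f_A^*-f_A|\le Cb^\beta$, and bounds the second derivatives of $f_A^*$ by $Cb^{\beta-2}$.
The KL divergence between Bernoulli laws is at most one eighth of the squared difference of their logits.
By the chain rule on the tree,
\[
\sum_in\,\KL(P_i^{(0)}\|P_i^*)\le CnMd_Tb^{2\beta}\le CJ .
\]

Take $\rho=1-1/M$ and $s=J/M$.
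The grid spacing is $M^{-1/2}$, so $\|(I-W)\psi^*(A)\|_\infty\le Cb^{\beta-2}/M$.
Hence $\omega_\rho^2\le Cb^{2\beta-4}/M$ and $\gamma\omega_\rho^2/s^2\le C\gamma MJ^{-\beta}=CJ$.
The matrix $I-\rho W$ is symmetric, with eigenvalues
\[
1-\frac\rho2\Bigl(\cos\frac{2\pi j_1}m+\cos\frac{2\pi j_2}m\Bigr)\ge\frac{1+\|j\|_2^2}{CM},\qquad j\in\mathbb Z^2\cap(-m/2,m/2]^2 .
\]
Comparison with an integral gives
\[
\log\det(I+s^2G_\rho G_\rho^\top)\le\sum_{j\in\mathbb Z^2}\log\Bigl\{1+\frac{CJ^2}{(1+\|j\|_2^2)^2}\Bigr\}\le CJ .
\]
This proves the bound on $\cR$.
For fixed $N$, $B$ and $n$, we may take $r=N+1$, so that $\cR=O(M^{1/(1+\beta)})$.
Parts (i) and (iii) of Theorem~\ref{thm:main} give the two rates.
\end{proof}

\subsection{Proofs of the lower bounds}
We call an internal node a \emph{bottom node} if its children are leaves.

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
There are $N_0=(N+1)/2$ bottom nodes.
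Let $r'=\min(r,N_0)\ge r/2$.
In the $M\times N_0$ array of their logits, select $r'$ disjoint blocks of $b=\lfloor\min(M,N_0)/r'\rfloor$ entries in each row if $M\ge N_0$, and in each column otherwise.
Use the same positions in every row, respectively column.
The number of blocks is $J=r'\max(M,N_0)\ge rD/6$, and $Jb\ge MN_0/2$.

Set the logits to $\epsilon$ or $-\epsilon$ on each block and to zero everywhere else, with $\epsilon^2=\min\{1,N_0/(nb)\}$.
All $2^J$ matrices have rank at most $r$, and every bottom node has probability $1/N_0$.
Changing one sign affects only the cells below that block.
It produces a KL divergence of at most $nb\epsilon^2/(2N_0)\le1/2$ between the data laws, and a separation of at least $nb\epsilon^2/(CN_0)$ in $H^2$.
The loss is additive over cells, so Assouad's lemma \citep[Theorem 2.12]{tsybakov} gives
\[
\sup E_0H^2\ge Jnb\epsilon^2/(CN_0)\ge C^{-1}\min(nM,rD).\qedhere
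\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $M$ exceeds a large constant.

\emph{Step 1: the truth.}
For $t$ with the Student-$t_\nu$ law, define $f(z)=E\expit(z+t)$ and $g=\logit f$.
The function $g$ is smooth, odd and positive on $(0,\infty)$.
Since $1-f(z)\ge\Pr(t\le-z)/2$, we have $g(z)=O(\log z)$ as $z\to\infty$.
So $g(z)/z$ is not constant, and it is strictly monotone on some compact interval $I\subset(0,\infty)$.
Let $I_\pm=I\cup(-I)$.

Let $A_1$ be the right child of the root.
Let $\cB$ be the set of the $N_1=(N+1)/4$ bottom nodes in the left subtree.
Put $q=\min(1/2,\sqrt N/n)$, and let $\mu$ equal $\logit q$ at the root and zero elsewhere.
With $e_A$ the coordinate vectors, define
\[
\psi^z=\mu+z\,e_{A_1}+g(z)\sum_{A\in\cB}e_A .
\]
The true rows are $\psi^{z_1},\dots,\psi^{z_M}$, where the $z_i$ are drawn independently from the $t_\nu$ law conditioned on $I_\pm$.
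Every such matrix satisfies the stated bounds on rank and entries.
Under it, $A_1$ has probability $1-q\ge q$, and each $A\in\cB$ has probability $q/N_1$.
Let $Q$ be the probability function of $X$ after averaging over the $z_i$.

\emph{Step 2: many factors imitate the truth.}
Let $K=\sum_i\sum_{A\in\cB}n_i(A)\{n_i(A)-1\}$.
We claim that
\begin{equation}\label{eq:mimic}
\int p_\Psi(X)\,\Pi_\mu(d\Psi)\ge e^{-C(M+K)}Q(X).
\end{equation}
Apply Lemma~\ref{lem:event}, which does not involve $\mu$, with $L=\log(NnM)$, $\rho=0$, $\sigma=1$, $\epsilon=1/\{Nn(1+M)\}$ and $r=N_1+1$.
Take $v_1=e_{A_1}+\sum_{A\in\cB}e_A$, and let $v_2,\dots,v_r$ be the vectors $e_A$, $A\in\cB$.
Then $-\log\Pi(\cU)\le CN^2L^2\le CM$.

On $\cU\cap\{\max_{k\le r}\|t_k\|_\infty\le M\}$, each row $\psi_i$ is within $1/(Nn)$ of $\mu+\sum_{k\le r}t_{ik}v_k$.
By \eqref{eq:lip}, substituting these rows changes the likelihood by a factor of at most $e^M$.
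Restrict each $t_{i1}$ to $I_\pm$, which costs $e^{-CM}$ and gives it the law of $z_i$.
Given $t_{i1}=z$, the likelihood factors at nodes outside $\cB$ equal those of $\psi^z$.
At $A\in\cB$, integrating out the node's own innovation gives
\[
E\bigl[\expit(z+t)^{n_i(A_l)}\{1-\expit(z+t)\}^{n_i(A_r)};\ |t|\le M\bigr].
\]
Compare this with the factor $f(z)^{n_i(A_l)}\{1-f(z)\}^{n_i(A_r)}$ of $\psi^z$.
If $n_i(A)\le1$, the ratio is at least $1-C/M^2$, by the definition of $f$ and Chebyshev's inequality.
If $n_i(A)\ge2$, it is at least $e^{-Cn_i(A)}$, by restricting to $|t|\le1$.
Multiplying over $i$ and $A$, and using $N_1\le M$, proves \eqref{eq:mimic}.

Under $Q$, the variable $K$ is a sum of $M$ independent terms, each counting ordered pairs of draws in a common node of $\cB$.
Each term has mean at most $(nq)^2/N_1\le4$ and second moment at most
\[
2(nq)^2/N_1+4(nq)^3/N_1^2+(nq)^4/N_1^2\le C .
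\]
Hence $Q(K>5M)\le C/M$.
By \eqref{eq:mimic} and Fubini's theorem, there is a constant $C_4$ such that every nonrandom measurable set $\mathcal S$ satisfies
\begin{equation}\label{eq:small}
E_Q\,\Pi(\mathcal S\mid X)\le C/M+e^{C_4M}\,\Pi_\mu(\mathcal S).
\end{equation}

\emph{Step 3: the prior rarely follows the curve.}
Let $\mathcal T_\theta\subset\mathbb R^2$ be the closed $\theta$-neighborhood, in $\|\cdot\|_\infty$, of the curve $\{(z,g(z)):z\in I_\pm\}$.
Let $\pi(\theta)$ be the supremum of its probability over all centered Gaussian laws on $\mathbb R^2$, including degenerate ones.
We show that $\pi(\theta)\to0$ as $\theta\to0$.

The curve is compact, avoids the origin, and meets each ray from the origin at most once.
By compactness, the diameter of $\{\log x:x>0,\ xw\in\mathcal T_\theta\}$ tends to zero uniformly in $w\in\mathbb R^2$.
A centered Gaussian vector in the plane can be written as $\chi w$, where $\chi$ is independent of $w$ and $\chi^2$ is chi-square with two degrees of freedom.
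As $\log\chi$ has a bounded density, $\pi(\theta)\to0$.

Call row $i$ \emph{aligned} if $(\psi_i(A_1),\psi_i(A))\in\mathcal T_\theta$ for at least half of the nodes $A\in\cB$.
Let $\mathcal S$ be the set of matrices with at least $M/2$ aligned rows.
Because $W=0$, the rows are independent under the prior given $(\tau_k,\eta_k)_{k\ge1}$.
Given also $(\Phi_k)_{k\ge1}$, each pair $(\psi_i(A_1),\psi_i(A))$ is centered Gaussian.
By Markov's inequality, each row is aligned with conditional probability at most $2\pi(\theta)$.
Thus $\Pi_\mu(\mathcal S)\le2^M\{2\pi(\theta)\}^{M/2}$ for small $\theta$.
Fix $\theta$, depending only on the hyperparameters, so that this is at most $e^{-(C_4+1)M}$.
Then \eqref{eq:small} gives $E_Q\Pi(\mathcal S\mid X)\le C/M$.
Hence $E_0\Pi(\mathcal S\mid X)\le C/M$ for some fixed $z_1,\dots,z_M$.

\emph{Step 4: rows that are not aligned are inaccurate.}
For a node $A$, write $P_i^{(0)}(A_l\mid A)=\cos^2x$ and $P_i(A_l\mid A)=\cos^2x'$ with $x,x'\in[0,\pi/2]$.
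The square roots of the probabilities of the two children form plane vectors at angles $x$ and $x'$.
Their squared distance is at least $P_i^{(0)}(A)\sin^2(x-x')$, and $|\sin(x-x')|\ge|\cos^2x-\cos^2x'|$.
The nodes in $\{A_1\}\cup\cB$ are disjoint, and merging cells does not increase $h^2$.
Therefore
\[
h^2(P_i^{(0)},P_i)\ge\sum_{A\in\{A_1\}\cup\cB}P_i^{(0)}(A)\bigl\{\expit\psi^{z_i}(A)-\expit\psi_i(A)\bigr\}^2 .
\]
If row $i$ is not aligned, then $|\psi_i(A)-\psi^{z_i}(A)|>\theta$ either at $A_1$ or at more than half of the nodes of $\cB$.
The true logits at these nodes are bounded by $C$, so $h^2(P_i^{(0)},P_i)\ge q/C$.
Consequently $\bar h^2>q/C$ outside $\mathcal S$, which proves the theorem.
\end{proof}

\end{document}
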